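\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{The error of the alternating projection method in finite dimensional Banach~spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} In a smooth and strictly convex real Banach space of finite dimension $n\geq3$, alternating metric projections onto two subspaces converge, but in general not to the nearest point of the intersection. Answering a question of Bargetz and Luggin, we estimate the relative error of the limit. We prove that it is bounded over all pairs of subspaces if and only if the duality mapping is quasiconformal on the unit sphere. This fails in $\ell_p^n$ for $1<p<\infty$, $p\neq2$. When it holds, we obtain a bound which is exponential in $n$, with a base depending on the duality mapping, and exponential growth occurs for norms arbitrarily close to the Euclidean one. Finally, in every such space the worst relative error is at least $e^{cd}-2$, where $d$ is the Banach--Mazur distance to Euclidean space and $c>0$ is an absolute constant.\\[2mm]
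\textbf{Keywords.} Metric projection, alternating projection method, duality mapping, quasiconformal mapping, Banach--Mazur distance\\[2mm]
\textbf{Mathematics Subject Classifications (2020).} 41A65, 47J26, 46B07, 30C65
\end{abstract}

\section{Introduction}

Throughout this article $X$ is a smooth and strictly convex real Banach space of finite dimension~$n$. Every $x\in X$ has a unique nearest point $P_Mx$ in a given linear subspace~$M$. For two subspaces $M$ and $N$, the alternating projection method tries to find $P_{M\cap N}x$ by computing
\[
 R_{M,N}x:=\lim_{k\to\infty}(P_MP_N)^kx .
\]

In Hilbert spaces it succeeds, by a theorem of J.~von Neumann~\cite{vN}. W.~Stiles proved in~\cite{Stiles} that in our setting the limit always exists and belongs to $M\cap N$. He also proved that for $n\geq3$ only Euclidean spaces satisfy $R_{M,N}=P_{M\cap N}$ for all pairs. In~\cite{BL}, C.~Bargetz and F.~Luggin studied for which initial points and for which pairs the limit is the correct one. They also asked how far it can be from the correct one, and left this question open.

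Both mappings are homogeneous and commute with translations by elements of $M\cap N$. The quantities to be estimated are therefore
\[
 E(M,N):=\sup_{x\notin M\cap N}\frac{\|R_{M,N}x-P_{M\cap N}x\|}{d(x,M\cap N)}
 \qquad\text{and}\qquad E(X):=\sup_{M,N}E(M,N).
\]
Stiles' arguments show that each $E(M,N)$ is finite, with a bound depending on the pair, and that for $n\geq 3$ we have $E(X)=0$ only in the Euclidean case. We know of no earlier estimate of $E(X)$. The rates in~\cite{BM} concern different iterations, and the quasioptimality estimates in~\cite{Bud} are local and Euclidean. We consider the following questions.
\begin{enumerate}[(i)]
\item For which spaces is $E(X)$ finite?
\item How large can it be if it is finite?
\item How small can it be if $X$ is far from Euclidean?
\end{enumerate}

In Section~2 we answer the first question. Let $J\colon X\to X^*$ be the duality mapping, that is, the derivative of $\frac12\|\cdot\|^2$, let $S_X$ be the unit sphere, and put
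\[
 K(X):=\sup\left\{\frac{\|u-v\|\,\|Ju-Jv\|}{2(1-\langle Jv,u\rangle)}\colon u,v\in S_X,\ u\neq v\right\}\in[1,\infty].
\]
For $n\geq3$ we show that $E(X)$ is finite if and only if $J$ is quasiconformal on $S_X$, which happens if and only if $K(X)$ is finite. In this case
\[
 E(X)\leq(11K(X))^{3n+2}.
\]
In $\ell_p^n$ with $p\neq2$ and $n\geq3$ the error is unbounded already for pairs of hyperplanes, and for such pairs we find the exact order of the blow-up.

In Section~3 we show that a single pair of subspaces can imitate a long product of orthogonal projections, each taken with respect to a different Hessian of the norm. It follows that exponential growth in $n$ occurs even if $K(X)$ and the Banach--Mazur distance $d_X$ from $X$ to $\ell_2^n$ are both arbitrarily close to one.

In Section~4 we prove the main result, which requires no further assumption on~$X$. After discarding $O(\log(2+E(X)))$ dimensions, by passing to a quotient of a subspace, the space becomes Euclidean up to an absolute constant. In particular,
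\[
 E(X)\geq e^{c\,d_X}-2
\]
with an absolute constant $c>0$. Thus Stiles' characterisation of Euclidean spaces has a dimension-free quantitative counterpart, and the dependence is exponential.

\section{Spaces in which the error is bounded}

Smoothness and strict convexity pass to subspaces, quotients and the dual of~$X$. A point $y\in M$ equals $P_Mx$ if and only if $J(x-y)$ vanishes on~$M$. Moreover, $P_Mx$ depends continuously on $x$ and on $M$, when the dimension of $M$ is fixed. We start from the following result.

\begin{proposition}[{\cite{Stiles}, see also Theorem~2.2 in~\cite{BL}}]
For all subspaces $M,N\subset X$ and all $x\in X$ the limit $R_{M,N}x$ exists and lies in $M\cap N$. We have $R_{M,N}(\lambda x+z)=\lambda R_{M,N}x+z$ for $\lambda\in\R$ and $z\in M\cap N$.
\end{proposition}

Since $R_{M,N}x-P_{M\cap N}x=R_{M,N}(x-P_{M\cap N}x)$ and $\|P_{M\cap N}x\|\leq2\|x\|$, we obtain
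\begin{equation}\label{eq:norm}
 E(M,N)\leq\sup_{\|x\|\leq1}\|R_{M,N}x\|\leq E(M,N)+2 .
\end{equation}
For hyperplanes the error is governed by the quotient
\[
 \kappa(u,v):=\frac{\|u-v\|\,\|Ju-Jv\|}{\langle Ju-Jv,u-v\rangle}.
\]

\begin{lemma}\label{lem:hyper}
Let $u,v\in S_X$ with $0<\|u-v\|\leq1$, and let $M=\ker Jv$ and $N=\ker Ju$. Then
\[
 \tfrac12\kappa(u,v)-1\leq E(M,N)\leq8\kappa(u,v)+2 .
\]
\end{lemma}

\begin{proof}
Put $f=Ju$, $g=Jv$, $\alpha=1-f(v)$ and $\beta=1-g(u)$. The numbers $\alpha$ and $\beta$ are positive and at most $\min\{\|u-v\|,\|f-g\|\}$, and their sum is $\langle f-g,u-v\rangle$. As $P_Nx=x-f(x)u$ and $P_Mx=x-g(x)v$, we have $Qx:=x-R_{M,N}x=su+tv$, where
\[
 f(x)=s+(1-\alpha)t,\qquad g(x)=(1-\beta)s+t .
\]
The determinant of this system is $\Delta=\alpha+\beta-\alpha\beta\geq(\alpha+\beta)/2$. Hence $Q$ is linear. It vanishes on $M\cap N$, so $E(M,N)$ differs from $\|Q\|$ by at most one.

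For $0\leq\tau\leq1$ we have $\|u\pm v\|\leq\|u\pm\tau v\|+1-\tau\leq2\|u\pm\tau v\|$. Since $\|u+v\|\geq\|u-v\|$, this gives $\max\{|s|,|t|\}\|u-v\|\leq2\|Qx\|$. Together with $(f-g)(x)=\beta s-\alpha t$ it yields $\kappa(u,v)\leq2\|Q\|$. Conversely, $Qx=s(u-v)+(g(x)+\beta s)v$ and $s\Delta=(f-g)(x)+\alpha g(x)$. Therefore $\|Q\|\leq1+8\kappa(u,v)$.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $X=\ell_p^n$ with $n\geq3$, $1<p<\infty$ and $p\neq2$, and let $q=p/(p-1)$. Put $\gamma=1-2/p$ if $p>2$ and $\gamma=q/2-1$ if $p<2$. As $\theta\to0$,
\[
 \sup\{E(\ker g,\ker f)\colon f,g\in S_{X^*},\ \|f-g\|=\theta\}\asymp\theta^{-\gamma},
\]
with constants depending only on~$p$. In particular $E(\ell_p^n)=\infty$.
\end{corollary}

\begin{proof}
Write $f=Ju$, $g=Jv$, $a=\max\{p,2\}$ and $b=\max\{q,2\}$. The moduli of convexity of $\ell_p$ and $\ell_q$ are of power types $a$ and $b$, so $\langle f-g,u-v\rangle\geq c_p\max\{\|u-v\|^a,\theta^b\}$. Hence $\kappa(u,v)\leq C_p\theta^{1-b(1-1/a)}=C_p\theta^{-\gamma}$.

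For the lower bound let $u$ and $v$ be the normalisations of $(1+s,1-s,t,0,\dots,0)$ and $(1-s,1+s,-t,0,\dots,0)$, where $s,t>0$ are small. Then
\[
 \|u-v\|\asymp s+t,\qquad\theta\asymp s+t^{p-1},\qquad\langle f-g,u-v\rangle\asymp s^2+t^p .
\]
For $s=t^{p/2}$ we get $\kappa(u,v)\asymp t^{-|1-p/2|}\asymp\theta^{-\gamma}$. Now apply Lemma~\ref{lem:hyper}.
\end{proof}

An embedding $F$ is \emph{quasisymmetric} if there is a homeomorphism $\eta$ of $[0,\infty)$ such that $\|x-y\|\leq t\|x-z\|$ implies $\|Fx-Fy\|\leq\eta(t)\|Fx-Fz\|$. We call $F$ \emph{quasiconformal} if it is quasisymmetric near every point. For homeomorphisms between unit spheres of spaces of dimension at least three this is the usual notion, see~\cite{Hei}. We use a theorem of L.~Kovalev.

\begin{proposition}[\cite{Kov}]\label{prop:kov}
Let $U\subset\R^k$ be open and convex, $k\geq2$ and $\delta>0$. A nonconstant mapping $F\colon U\to\R^k$ with $\langle Fy-Fz,y-z\rangle\geq\delta|Fy-Fz|\,|y-z|$ for all $y,z\in U$ is quasisymmetric near every point.
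\end{proposition}

The next lemma is a version for spheres of results on convex functions in~\cite{KM}.

\begin{lemma}\label{lem:qc}
For $n\geq3$ the following assertions are equivalent.
\begin{enumerate}[(a)]
\item $\kappa(u,v)$ is bounded for $u,v\in S_X$ with $0<\|u-v\|\leq1$.
\item $J\colon S_X\to S_{X^*}$ is quasiconformal.
\item $K(X)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\kappa(u,v)\leq K(X)$, (c) implies (a). Near any of its points, and in suitable linear coordinates, $S_X$ consists of the points $u(y)=(y,1-\psi(y))$. Here $\psi$ is a strictly convex $C^1$-function on a small ball in $\R^{n-1}$, and $Ju(y)$ is the normalisation of $(\nabla\psi(y),1)$. Thus $\|u(y)-u(z)\|\asymp|y-z|$, $\|Ju(y)-Ju(z)\|\asymp|\nabla\psi(y)-\nabla\psi(z)|$ and
\[
 1-\langle Ju(z),u(y)\rangle\asymp D_z(y):=\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle .
\]
If (a) holds, Proposition~\ref{prop:kov} applies to $\nabla\psi$, and (b) follows.

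Assume (b), and let $y\neq z$ be near the centre of the ball. On the closed ball with centre $y$ and radius $|y-z|/2$, quasisymmetry gives $|\nabla D_z|>m:=c|\nabla D_z(y)|$, where $c>0$ does not depend on $y$ and~$z$. Hence $w\mapsto D_z(w)+m|w-y|$ attains its minimum over this ball on the boundary. As $D_z\geq0$, we get $D_z(y)\geq m|y-z|/2$. So the quotient defining $K(X)$ is bounded near the diagonal. Elsewhere it is bounded by compactness and strict convexity.
\end{proof}

We call $u\in S_X$ \emph{regular} if $J$ has an invertible derivative at~$u$. Then
\[
 H_u(v,w):=\langle DJ(u)v,w\rangle
\]
is an inner product on $X$, and $H_u(u,\cdot)=Ju$ by homogeneity. We write $T_u:=\ker Ju$. A regular point is also regular in every subspace containing it, with the restricted inner product.

\begin{remark}\label{rem:qc}
Quasiconformal mappings between domains in $\R^k$, $k\geq2$, and their inverses belong to $W^{1,k}_{\mathrm{loc}}$, preserve null sets and have an invertible derivative almost everywhere~\cite{Vai}. They also preserve points of density~\cite{GK}. Both unit spheres are $C^1$-manifolds. So if $n\geq3$ and $K(X)<\infty$, these statements apply to $J\colon S_X\to S_{X^*}$, and almost every point of $S_X$ is regular.

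The constant $K$ does not increase when we pass to a subspace. The same holds for a quotient $X/B$, since its unit vectors lift to vectors $u\in S_X$ with $Ju\in B^\perp=(X/B)^*$.
\end{remark}

The \emph{distortion} between two norms is the quotient of the maximum and the minimum of their ratio. We need two elementary facts about Euclidean norms.

\begin{lemma}\label{lem:eucl}
\begin{enumerate}[(a)]
\item Let $|\cdot|$ be a Euclidean norm on $X$. If all orthogonal projections of rank one have norm at most $\lambda$ on $(X,\|\cdot\|)$, the distortion between the two norms is at most~$2\lambda$.
\item If $Y\neq\{0\}$ is a subspace or a quotient of $X$ and $k=\dim X-\dim Y\geq1$, then $d_X\leq4\sqrt k\,d_Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\|\cdot\|'$ be the norm dual to $\|\cdot\|$ with respect to the inner product $(\cdot,\cdot)$. The assumption reads $\|z\|\|z\|'\leq\lambda|z|^2$. Let $a=\|v\|$ and $b=\|w\|'$ be the maxima of these norms on the Euclidean sphere, with $(v,w)\geq0$. The distortion is~$ab$. A norming functional of $v$ has Euclidean norm at most $a$ and hence equals $a(v,\cdot)$. Thus $\|z\|\geq a(v,z)$, and likewise $\|z\|'\geq b(w,z)$. Taking $z=v+w$ gives $ab\leq2\lambda$.

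(b) By duality we may assume $Y=X/B$. The identity of $B$ has $2$-summing norm $\sqrt k$. By Pietsch factorisation there is a projection $P=VU$ of $X$ onto $B$ which factors through a Hilbert space, with $\|U\|\leq\sqrt k$ and $\|V\|\leq1$, see~\cite{TJ}. If $\bar x$ is the class of $x$, then $\|x-Px\|\leq2\sqrt k\|\bar x\|$. Choose a Euclidean norm with $\|\bar x\|\leq|\bar x|\leq d_Y\|\bar x\|$. Then
\[
 \tfrac12\|x\|^2\leq|Ux|^2+4k|\bar x|^2\leq5k\,d_Y^2\|x\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:finite}
For $n\geq3$ the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $E(X)<\infty$.
\item $E(M,N)$ is bounded over all pairs of hyperplanes.
\item $J\colon S_X\to S_{X^*}$ is quasiconformal.
\item $K:=K(X)<\infty$.
\end{enumerate}
If they hold, then $E(M,N)\leq(11K)^{3r+2}$ for all $M$ and $N$, where $r=\dim M-\dim(M\cap N)$.
\end{theorem}

The proof compares the length of a step with the decrease it produces. This idea is familiar from length estimates for gradient flows, see for example~\cite{Kur}.

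\begin{proof}
By Lemmas~\ref{lem:hyper} and~\ref{lem:qc} it suffices to deduce the estimate from~(iv). Let $u$ be regular and $w\in T_u$. Apply the definition of $K$ to $(u+sw)/\|u+sw\|$ and $u$, and let $s\to0$. This gives $\|w\|\|DJ(u)w\|\leq KH_u(w,w)$. Lemma~\ref{lem:eucl} now yields $d_{T_u}\leq2K$ and $d:=d_X\leq8K$. Fix a Euclidean norm with $|x|\leq\|x\|\leq d|x|$.

Let $x_0\in M$, $x_{k+1}=P_MP_Nx_k$ and $\rho_k=d(x_k,N)$. The numbers $\rho_k$ are nonincreasing, and the iteration stops if one of them vanishes. For $\rho_k>0$ write $x_k-P_Nx_k=\rho_ku$ and $f_k=Ju$. Then $f_k$ has norm one, vanishes on $N$ and satisfies $f_k(x_k)=\rho_k$. We claim that
\begin{equation}\label{eq:descent}
 \|f_k|_M\|\,\|x_k-x_{k+1}\|\leq4K(\rho_k-\rho_{k+1}).
\end{equation}
This is clear if $P_Nx_k\in M$. Otherwise write $x_{k+1}-P_Nx_k=\rho'v$ with $v\in S_X$ and $\rho'\geq\rho_{k+1}$. Since $Jv$ vanishes on $M$ and $\rho_ku-\rho'v=x_k-x_{k+1}\in M$, we have $\rho'=\rho_k\langle Jv,u\rangle$. Hence $\|x_k-x_{k+1}\|\leq2\rho_k\|u-v\|$. Also $\|f_k|_M\|\leq\|Ju-Jv\|$. So the left-hand side of~\eqref{eq:descent} is at most $4K\rho_k(1-\langle Jv,u\rangle)=4K(\rho_k-\rho')$, which proves the claim.

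Let $A$ be the restriction to $M$ of the orthogonal projection with kernel~$N$, so that $|Ax|\leq d(x,N)\leq d|Ax|$. Let $\sigma_1\geq\dots\geq\sigma_r$ be its nonzero singular values, and put $\sigma_{r+1}=0$ and $m_k=\max_{i\leq k}|x_i|$. The sequence $\rho_k/m_k$ is nonincreasing and at most $d\sigma_1$. Therefore the indices with $\rho_k>0$ split into the consecutive, possibly empty, intervals
\[
 I_j=\{k\colon2d\sigma_{j+1}<\rho_k/m_k\leq2d\sigma_j\},\qquad j=1,\dots,r.
\]
For $k\in I_j$ let $y$ be the orthogonal projection of $x_k$ onto the span of the first $j$ singular vectors in~$M$. Then $\|y\|\leq d\rho_k/\sigma_j$ and
\[
 |f_k(x_k-y)|\leq d(x_k-y,N)\leq d\sigma_{j+1}m_k\leq\rho_k/2 .
\]
Thus $f_k(y)\geq\rho_k/2$ and $\|f_k|_M\|\geq\sigma_j/(2d)$. If $i=\min I_j$, then~\eqref{eq:descent} gives
\[
 \sum_{k\in I_j}|x_k-x_{k+1}|\leq\frac{8Kd\rho_i}{\sigma_j}\leq16Kd^2m_i .
\]
So $m_k$ grows by a factor of at most $1+16Kd^2$ during each of the $r$ intervals. For $\|x\|\leq1$ we take $x_0=P_MP_Nx$, which has norm at most four, and obtain
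\[
 \|R_{M,N}x\|\leq4d(1+16Kd^2)^r\leq(11K)^{3r+2}.
\]
An application of~\eqref{eq:norm} completes the proof.
\end{proof}

In particular, $E(X)$ is finite whenever $S_X$ is a $C^2$-surface of positive curvature.

\section{Products of orthogonal projections as limits of the method}

We now tilt one subspace slightly in the direction of a regular point. The iterates first approach their former limit and then drift slowly to a new one. Small angles are used in a similar way to separate time scales in Hilbert space constructions such as~\cite{KoMu}. In our situation the slow motion is governed by the Hessian of the norm.

\begin{proposition}\label{prop:tilt}
Let $u$ be a regular point, let $M,N\subset T_u$ be subspaces, and let $L'$ be a hyperplane in $L=M\cap N$. Let $\Pi$ be the $H_u$-orthogonal projection onto~$L'$. Then there are subspaces $N_\eps\subset X$ with $M\cap N_\eps=L'$ such that
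\[
 \lim_{\eps\to0}R_{M,N_\eps}x=\Pi R_{M,N}x\qquad\text{for all }x\in M.
\]
\end{proposition}

\begin{proof}
The norm $|\cdot|$, orthogonal complements and the orthogonal projections $\Pi_V$ refer to $H_u$, which we also use to identify $X^*$ with~$X$. Let $a\in L\ominus L'$ be a unit vector, $M_0=M\ominus L$ and $N_0=N\ominus L$. For small $\eps>0$ put
\[
 b=a\cos\eps+u\sin\eps,\qquad N_\eps=L'\oplus\R b\oplus N_0 .
\]
Then $M\cap N_\eps=L'$ and $N_\eps\to N$. We write points of $M$ as $l+ta+r$ and points of $N_\eps$ as $l+tb+r$, with $l\in L'$ and with $r$ in $M_0$ and $N_0$, respectively. Since $M_0\cap N_0=\{0\}$, there is $c<1$ such that orthogonal projection from either of $M$, $N_\eps$ onto the other maps $(l,t,r)$ to $(l,t\cos\eps,\tilde r)$ with $|\tilde r|\leq c|r|$.

Fix a small $\omega>0$. Given $\eta>0$ and $\eps\leq\eta$, we call a point \emph{slow} if $|r|\leq\eta\eps|t|$.

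\emph{Step 1: slow points.} Let $x$ be a slow point of one subspace, let $V$ be the other subspace, and put $\delta=|r|+\eps^2|t|$. We claim that
\begin{equation}\label{eq:lin}
 |P_Vx-\Pi_Vx|\leq\omega\delta
\end{equation}
if $\eta$ is small enough. We may assume $t\neq0$. Put $w=x-\Pi_Vx$ and $v=x-P_Vx=w-P_Vw$. According to whether $x\in M$ or $x\in N_\eps$,
\[
 w=t\sin\eps\,(a\sin\eps-u\cos\eps)+r-\tilde r\qquad\text{or}\qquad w=t\sin\eps\,u+r-\tilde r .
\]
Thus the component $w_T$ of $w$ in $T_u$ satisfies $|w_T|\leq\delta$, and $w/(t\sin\eps)$ is within $O(\eta)$ of~$\pm u$. Since $P_Mu=P_Nu=0$, continuity shows that $v/(t\sin\eps)$ also tends to $\pm u$, uniformly as $\eta\to0$. Homogeneity of $J$ and differentiability at $u$ give $Jv=v+o(|v_T|)$. As $\Pi_VJv=0$, we get
\[
 |v-w|=|\Pi_Vv|\leq o(1)|v_T|\leq o(1)(\delta+|v-w|),
\]
and~\eqref{eq:lin} follows.

The coordinates $(l',t',r')$ of $P_Vx$ therefore satisfy
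\[
 |l'-l|\leq\omega\delta,\qquad|t'-t\cos\eps|\leq\omega\delta,\qquad|r'|\leq c|r|+\omega\delta .
\]
Note that $\delta\leq2\eta\eps|t|$. If $\omega$ and $\eta$ are small in terms of $c$, then $P_Vx$ is slow again and
\[
 |t'|+|r'|\leq|t|+|r|-c_1\delta,\qquad c_1=\tfrac12\min\{1-c,\tfrac14\}.
\]
Hence the numbers $\delta$ along the whole orbit add up to at most $2|x|/c_1$. The limit of the orbit lies in $L'$, so
\begin{equation}\label{eq:slow}
 |R_{M,N_\eps}x-\Pi x|\leq2\omega|x|/c_1\qquad\text{for slow }x\in M.
\end{equation}
From now on $\eta$ is fixed.

\emph{Step 2: the other points.} There is $\lambda<1$ such that, for all small $\eps$ and all $x\in M$ which are not slow,
\begin{equation}\label{eq:fast}
 d(P_{N_\eps}x,M)\leq\lambda\,d(x,N_\eps).
\end{equation}
Otherwise there are $\eps_k\to0$ and such points $x_k$ for which the ratio of the two distances tends to one. We may assume $x_k=t_ka+r_k$ with $|r_k|=1$, so that $\eps_k|t_k|<1/\eta$. Translation by $-t_ka$ preserves $M$ and maps $N_{\eps_k}$ onto $N_{\eps_k}+t_k\tan(\eps_k)u$. Along a subsequence, $t_k\tan\eps_k\to s$ and $r_k\to r\in M_0\setminus\{0\}$. Let $y$ be the point of $N+su$ nearest to~$r$. In the limit we obtain $d(y,M)=\|y-r\|$. So $J(y-r)$ vanishes on both $M$ and $N$, and $y-r$ is the element of least norm in $su+M+N$. This element is $su$. Hence $r=y-su\in N$, which contradicts $M_0\cap N=\{0\}$.

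\emph{Step 3.} Let $x\in M$, $z=R_{M,N}x$ and $x_k=(P_MP_{N_\eps})^kx$. If we first choose $k$ large and then $\eps$ small, both $\|x_k-z\|$ and $d(x_k,N_\eps)$ are at most $\omega(1-\lambda)$. We always have $\|x_{j+1}-x_j\|\leq2d(x_j,N_\eps)$. By~\eqref{eq:fast}, all $x_j$ with $j\geq k$, up to and including the first slow one among them, lie within $3\omega$ of~$z$. If there is a slow one, we apply~\eqref{eq:slow} to it. If there is none, the limit lies within $3\omega$ of $z$ and is fixed by~$\Pi$. In both cases $|R_{M,N_\eps}x-\Pi z|\leq C\omega$, with $C$ independent of $\omega$ and~$\eps$.
\end{proof}

\begin{corollary}\label{cor:product}
Let $Z_0=X$. For $j=1,\dots,m$ let $u_j$ be a regular point of the space $Z_{j-1}$, and let $Z_j=Z_{j-1}\cap\ker Ju_j$. Let $L_0\subset\dots\subset L_m\subset Z_m$ be subspaces such that each $L_{j-1}$ is a hyperplane in $L_j$, and let $\Pi_j\colon L_j\to L_{j-1}$ be the $H_{u_j}$-orthogonal projection. Then
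\[
 \|\Pi_1\cdots\Pi_m\|\leq E(X)+2 .
\]
\end{corollary}

\begin{proof}
Let $x\in L_m$ and start with $M=N=L_m$. Apply Proposition~\ref{prop:tilt} in the space $Z_{j-1}$ with $L'=L_{j-1}$, successively for $j=m,\dots,1$. This produces pairs for which $R_{M,N}x$ is arbitrarily close to $\Pi_1\cdots\Pi_mx$. Now use~\eqref{eq:norm}.
\end{proof}

It follows that a bound of the form $K^{O(n)}$, as given by Theorem~\ref{thm:finite} for large $K$, cannot be improved.

\begin{theorem}\label{thm:example}
Let $n\geq3$, $a>1$ and $\eps>0$. There is a strictly convex norm on $\R^n$, of class $C^\infty$ outside the origin, with $d_X\leq1+\eps$, $K(X)\leq a^3$ and
\[
 E(X)\geq\Big(\frac{a+a^{-1}}2\Big)^{\lfloor(n-1)/2\rfloor}-2 .
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor(n-1)/2\rfloor$ and $\beta=(a+a^{-1})/2$. Consider the projection of $\R^2$ onto $\R(1,a)$ which is orthogonal for the inner product with matrix $\operatorname{diag}(a,a^{-1})$. It multiplies the Euclidean length of $(a,1)$ by~$\beta$.

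Let $e_i$ be the standard basis vectors of $\R^{n-m}$ and $x_m=e_{m+1}$. For $j=m,\dots,1$ place an isometric copy of the above picture in the plane $\spn\{x_j,e_j\}$, with $x_j$ in the direction of $(a,1)$. Let $x_{j-1}$ be the projection of $x_j$, and let $A_j$ be the matrix of the inner product, extended by the identity on the orthogonal complement of the plane. Put $L_j=\spn\{x_j,e_1,\dots,e_j\}$. The $A_j$-orthogonal projection onto $L_{j-1}$ maps $x_j$ to $x_{j-1}$, and $|x_0|=\beta^m$.

Write $x=(s,y)\in\R^m\times\R^{n-m}$, let $u_1,\dots,u_m$ be the standard basis of the first factor, and put $\rho_j=|x-s_ju_j|$. Choose a smooth $\chi\colon\R\to[0,1]$ which equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. For small $\delta>0$ define
\[
 \|x\|^2=|x|^2+\sum_{j=1}^m\chi_j(x)\langle(A_j-I)y,y\rangle,\qquad\chi_j(x)=\chi\Big(\delta\log\frac{\rho_j}{|s_j|}\Big).
\]
The $\chi_j$ are supported in disjoint narrow cones around the axes $\R u_j$. Their derivatives of order $i=1,2$ are $O(\delta\rho_j^{-i})$, and $|y|\leq\rho_j$. Hence the Hessian of $\frac12\|\cdot\|^2$ differs by $O(\delta)$ from a matrix with spectrum in $[a^{-1},a]$. So we have defined a smooth and strictly convex norm, and it tends to $|\cdot|$ as $\delta\to0$. For $u,v\in S_X$ the bounds on the Hessian give
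\[
 |Ju-Jv|\leq(a+O(\delta))|u-v|,\qquad2(1-\langle Jv,u\rangle)\geq(a^{-1}-O(\delta))|u-v|^2 .
\]
Thus $K(X)\leq a^3$ and $d_X\leq1+\eps$ for small~$\delta$. Finally, $Ju_j=u_j$. On the subspace $\{s=0\}$ the form $H_{u_j}$ has matrix $A_j$ and the norm is Euclidean. Corollary~\ref{cor:product} gives $E(X)+2\geq\beta^m$.
\end{proof}

\section{An exponential lower bound for every norm}

By a \emph{subquotient} of $X$ we mean a nonzero space $Z/B$ with $B\subset Z\subset X$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,D,c>0$ with the following property. Every finite dimensional, smooth and strictly convex real Banach space $X$ with $E(X)<\infty$ has a subquotient $W$ with
\[
 d_W\leq D\qquad\text{and}\qquad\dim X-\dim W\leq C\log(2+E(X)).
\]
Consequently $E(X)\geq e^{c\,d_X}-2$, whether or not $E(X)$ is finite.
\end{theorem}

In Theorem~\ref{thm:example} we could prescribe the Hessians. Now we have to find suitable ones in a given space. The first lemma shows what is needed.

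\begin{lemma}\label{lem:chain}
Let $|\cdot|_0,\dots,|\cdot|_m$ be Euclidean norms on a space with basis $e_1,\dots,e_m,x$, and let $\dist_j$ be the distance for~$|\cdot|_j$. Put $B_j=\spn\{e_1,\dots,e_j\}$ and
\[
 \lambda_j=\frac{\dist_{j-1}(e_j,B_{j-1})}{\dist_j(e_j,B_{j-1})}.
\]
There are subspaces $L_0\subset\dots\subset L_m$ with $\dim L_j=j+1$ such that the $|\cdot|_j$-orthogonal projections $\Pi_j\colon L_j\to L_{j-1}$ satisfy
\[
 |\Pi_1\cdots\Pi_mx|_0\geq2^{-m}\lambda_1\cdots\lambda_m\dist_m(x,B_m).
\]
\end{lemma}

\begin{proof}
Let $x_m=x$, and suppose that $L_j=B_j\oplus\R x_j$ has been defined. In the plane $L_j/B_{j-1}$, with the quotient norms, consider the two nonzero points
\[
 \frac12\Big(\bar x_j\pm\frac{|\bar x_j|_j}{|\bar e_j|_j}\,\bar e_j\Big).
\]
They lie on the $|\cdot|_j$-circle with diameter $[0,\bar x_j]$. So each is the orthogonal projection of $\bar x_j$ onto the line it spans. Their difference has $|\cdot|_{j-1}$-norm $\lambda_j|\bar x_j|_j$, so one of them has at least half this norm. Let $L_{j-1}$ be the preimage of the corresponding line and $x_{j-1}=\Pi_jx_j$. Then $L_{j-1}=B_{j-1}\oplus\R x_{j-1}$ and $\dist_{j-1}(x_{j-1},B_{j-1})\geq\frac12\lambda_j\dist_j(x_j,B_j)$. Multiplying these inequalities gives the claim.
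\end{proof}

The next lemma and its proof go back to B.~Andrews' estimate for the widths of a convex hypersurface with pinched curvatures~\cite{And}. We include the argument because our spheres need not be twice differentiable everywhere.

\begin{lemma}\label{lem:pinch}
Let $n\geq3$ and $K(X)<\infty$, and let $|\cdot|$ be a Euclidean norm on~$X$. Suppose that, for almost every $u\in S_X$, the ratio $H_u(e,e)/|e|^2$ varies by a factor of at most $A$ on $T_u\setminus\{0\}$. Then $d_X\leq A$.
\end{lemma}

\begin{proof}
We show that the distortion between $\|\cdot\|$ and $|\cdot|$ is at most~$A$. Almost every three-dimensional subspace inherits the assumption. By continuity we may therefore assume that $X=\R^3$ and that $|\cdot|$ is the standard norm.

Let $h$ be the dual norm of~$\|\cdot\|$. By Remark~\ref{rem:qc}, $\nabla h$ belongs to $W^{1,2}_{\mathrm{loc}}$ outside the origin. For almost every $\xi\in S^2$, the restriction of $D^2h(\xi)$ to $\xi^\perp$ is a positive multiple of the inverse of $H_u|_{T_u}$, where $T_u=\xi^\perp$. Hence its eigenvalues satisfy $r_1(\xi)\leq r_2(\xi)\leq Ar_1(\xi)$.

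Fix $z\in S^2$, let $\xi(\vartheta)$, $0\leq\vartheta\leq\pi$, be a meridian from $z$ to $-z$, and put $k(\vartheta)=h(\xi(\vartheta))$. On almost every meridian, $k'$ is locally absolutely continuous in $(0,\pi)$ and $k''+k=D^2h(\xi)(\xi',\xi')\geq0$. Integration by parts gives
\[
 \int_0^\pi(k''+k)\sin\vartheta\,d\vartheta=k(0)+k(\pi)=2h(z).
\]
Integrating over all meridians, we obtain $\int_{S^2}r_1\leq4\pi h(z)\leq A\int_{S^2}r_1$. These bounds do not depend on $z$, and the claim follows by duality.
\end{proof}

For a set $A\subset S_X$ let $A^\#$ be the set of all $g\in S_{X^*}$ which vanish at some point of~$A$.

\begin{lemma}\label{lem:density}
Let $n\geq3$, let $A\subset S_X$ be a measurable set with density one at $u$, and let $g\in S_{X^*}$ satisfy $g(u)=0$. Then $A^\#$ contains a measurable set with density one at~$g$.
\end{lemma}

\begin{proof}
After removing a null set, $A$ and hence $A^\#$ are $\sigma$-compact. In suitable dual bases, the rays near $u$ and near $g$ are represented by $(1,\alpha,y)$ and $(\beta,1,z)$, with small $\alpha,\beta\in\R$ and $y,z\in\R^{n-2}$. Their pairing vanishes if and only if $\alpha=-\beta-\langle y,z\rangle$. Let $s$ be small and fix $z$ with $|z|\leq s$. If $|\beta|\leq s$ and $(\beta,z)\notin A^\#$, then the disc $\{(-\beta-\langle y,z\rangle,y)\colon|y|\leq s\}$ misses~$A$. The complement of $A$ in $\{|\alpha|\leq2s,\ |y|\leq s\}$ has measure $o(s^{n-1})$. By Fubini's theorem the set of such $\beta$ has measure $o(s)$, uniformly in~$z$.
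\end{proof}

Let $p$ be a Euclidean norm on a space $V$ which carries a reference Euclidean norm. We write $\mu(p,V)$ for the geometric mean of the singular values of the identity from the reference norm to~$p$. For a regular point $u$, let $p_u$ be the multiple of the norm $H_u(e,e)^{1/2}$ on $T_u$ which satisfies $\mu(p_u,T_u)=1$.

Corollary~\ref{cor:product} allows us to use the Hessian at $v$ after the Hessian at $u$ provided that $\langle Jv,u\rangle=0$. This relation is not symmetric. The following lemma shows that, in a space far from Euclidean, a large increase occurs in the permitted order.

\begin{lemma}\label{lem:pair}
Let $n\geq4$, $K(X)<\infty$ and $\Lambda\geq1$, and suppose that $d_X>4\Lambda^8$. Fix a reference Euclidean norm and a set $G\subset S_X$ of regular points which has full measure. Then there are $u,v\in G$ and $e\in T_u\cap T_v$ with
\[
 \langle Jv,u\rangle=0\qquad\text{and}\qquad p_v(e)>\Lambda p_u(e).
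\]
\end{lemma}

\begin{proof}
Suppose that there are no such points. Extend $p_u$ to a seminorm on $X$ which vanishes at~$u$. By the first paragraph of the proof of Theorem~\ref{thm:finite} and Lemma~\ref{lem:eucl}(a), the distortion between $p_u$ and $\|\cdot\|$ on $T_u$ is at most $2K(X)$. So the seminorms $p_u$ are uniformly bounded. They depend measurably on~$u$. Let $G'\subset G$ be the set of points of approximate continuity of $u\mapsto p_u$. It has full measure. We claim that
\begin{equation}\label{eq:compare}
 p_w(e)\leq\Lambda^2p_u(e)\qquad\text{for all }u,w\in G'\text{ and }e\in T_u\cap T_w .
\end{equation}

The unit sphere of $\{u,e\}^\perp\subset X^*$ is connected, and $g\mapsto\langle Jw,J^{-1}g\rangle$ is odd and continuous. Hence there is $v\in S_X$ with
\[
 \langle Jv,u\rangle=\langle Jv,e\rangle=\langle Jw,v\rangle=0 .
\]
This point need not be regular, so we perturb it. For $\delta>0$ let $A_u$ be the set of all $u'\in G$ within $\delta$ of $u$ such that $|p_{u'}-p_u|<\delta$ on $S_X$. Define $A_w$ in the same way. These sets have density one at $u$ and at $w$, respectively. Apply Lemma~\ref{lem:density} in $X$ and in $X^*$, and recall that $J$ and $J^{-1}$ preserve points of density. It follows that
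\[
 G\cap J^{-1}(A_u^\#)\cap(JA_w)^\#
\]
contains points arbitrarily close to~$v$. Letting $\delta\to0$, we obtain points $u_k\to u$, $v_k\to v$ and $w_k\to w$ of $G$ with
\[
 \langle Jv_k,u_k\rangle=\langle Jw_k,v_k\rangle=0,\qquad p_{u_k}\to p_u,\qquad p_{w_k}\to p_w .
\]
The functionals $Ju$ and $Jv$ are linearly independent, and so are $Jv$ and~$Jw$. Hence $e$ is the limit of vectors $e_k\in T_{u_k}\cap T_{v_k}$, and also of vectors $e_k'\in T_{v_k}\cap T_{w_k}$. By our assumption and the uniform boundedness,
\[
 p_{w_k}(e_k')\leq\Lambda p_{v_k}(e_k')=\Lambda p_{v_k}(e_k)+o(1)\leq\Lambda^2p_{u_k}(e_k)+o(1).
\]
This proves~\eqref{eq:compare}.

For almost every hyperplane $T$, almost all points of $S_T$ belong to~$G'$. Since $J$ preserves null sets, we can choose such a hyperplane of the form $T=T_w$ with $w\in G'$. By~\eqref{eq:compare}, used in both directions, $T$ satisfies the assumptions of Lemma~\ref{lem:pinch} with the Euclidean norm $p_w$ and $A=\Lambda^8$. Lemma~\ref{lem:eucl}(b) now gives $d_X\leq4\Lambda^8$, a contradiction.
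\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $n\geq3$. Put $E=E(X)$ and $D=4\cdot16^8$. By Theorem~\ref{thm:finite} and Remark~\ref{rem:qc}, the constant $K$ is finite for all subquotients of~$X$.

\emph{Step 1: normalisation.} Let $u$ be a regular point of a subspace $Z$ and $T=Z\cap\ker Ju$. Apply Corollary~\ref{cor:product} in $Z$ with $m=1$, and note that $E(Z)\leq E$. The $H_u$-orthogonal projections of $T$ onto its hyperplanes have norm at most $E+2$, so those of rank one have norm at most $E+3$. By Lemma~\ref{lem:eucl}, the distortion between $H_u^{1/2}$ and $\|\cdot\|$ on $T$ is at most $2(E+3)$, and $d_X\leq8(E+3)$.

Fix a reference Euclidean norm with $|x|_0\leq\|x\|\leq d_X|x|_0$. It induces a reference norm on every subquotient. If $p$ is a multiple of $H_u^{1/2}$, then on every subquotient of $T$ the distortion between the norm induced by $p$ and the reference norm is at most
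\[
 \Gamma:=16(E+3)^2 .
\]
More precisely, all singular values lie in one interval $[\alpha,\Gamma\alpha]$ which does not depend on the subquotient. Let $V$ be a subquotient of $T$ of dimension $k\geq n/2$, and let $V'$ be a hyperplane in $V$ or a quotient of $V$ by a line. Since determinants are multiplicative, $\mu(p,V)^k=\mu(p,V')^{k-1}s$ with $s\in[\alpha,\Gamma\alpha]$. Therefore
\begin{equation}\label{eq:mu}
 \tau^{-1}\leq\mu(p,V)/\mu(p,V')\leq\tau,\qquad\tau:=\Gamma^{2/n}.
\end{equation}

\emph{Step 2: the construction.} For $m=0,2,4,\dots$ we construct
\begin{itemize}
\item points $u_1,\dots,u_m$ and subspaces $Z_0\supset\dots\supset Z_m$ as in Corollary~\ref{cor:product},
\item positive multiples $|\cdot|_j$ of the norms $H_{u_j}^{1/2}$, and
\item linearly independent vectors $e_1,\dots,e_m\in Z_m$,
\end{itemize}
such that, in the notation of Lemma~\ref{lem:chain} and with $W=Z_m/B_m$,
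\begin{equation}\label{eq:inv}
 \lambda_{2i-1}\lambda_{2i}>8\tau^{-8}\quad(1\leq i\leq m/2),\qquad\mu(|\cdot|_m,W)>\tfrac12\tau^{-3}.
\end{equation}
These conditions hold for $m=0$. Suppose that they hold for some $m$, and note that $\dim W=n-2m$. If $n-2(m+2)<n/2$, we stop.

Otherwise we first move $e_1,\dots,e_m$ slightly within $Z_m$, which preserves the strict inequalities~\eqref{eq:inv}. Almost every unit functional on $Z_m$ norms a regular point of~$Z_m$. By Fubini's theorem we can arrange that the same holds for almost every unit functional in $B_m^\perp=W^*$. By Remark~\ref{rem:qc}, almost every $\bar u\in S_W$ then lifts to a regular point $u$ of $Z_m$ such that $Ju$ vanishes on~$B_m$. Let $G$ be the set of these~$\bar u$. The mapping $J_W^{-1}$ is the restriction of $J_{Z_m}^{-1}$ to $B_m^\perp$, followed by the quotient mapping. Differentiating, we see that every $\bar u\in G$ is regular and that $H_{\bar u}$ is the quotient inner product of~$H_u$.

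If $d_W\leq D$, we stop. Otherwise Lemma~\ref{lem:pair}, applied to $W$ with $\Lambda=16$, gives $\bar u,\bar v\in G$ and $\bar e\in V:=T_{\bar u}\cap T_{\bar v}$. We put $u_{m+1}=v$ and $u_{m+2}=u$. This is admissible because $\langle Jv,u\rangle=0$, and we have $V=Z_{m+2}/B_m$. We scale $|\cdot|_{m+1}$ and $|\cdot|_{m+2}$ so that they induce $p_{\bar v}$ and $p_{\bar u}$, and we let $e_{m+2}$ be a representative of~$\bar e$.

Let $V'$ be the $p_{\bar v}$-orthogonal complement of $\bar e$ in~$V$. It has codimension three in $W$ and codimension two in $T_{\bar v}$. By~\eqref{eq:mu} and~\eqref{eq:inv},
\[
 \mu(|\cdot|_m,V')>\tfrac12\tau^{-6}\qquad\text{and}\qquad\mu(|\cdot|_{m+1},V')\leq\tau^2 .
\]
The maximal ratio of two Euclidean norms is at least the ratio of their values of~$\mu$. So there is $e_{m+1}$, with nonzero class in $V'$, for which $\lambda_{m+1}>\frac12\tau^{-8}$. Dividing out this class leaves $p_{\bar v}(\bar e)$ unchanged and does not increase $p_{\bar u}(\bar e)$. Hence $\lambda_{m+2}>16$. Finally, $Z_{m+2}/B_{m+2}$ arises from $T_{\bar u}$ by removing three dimensions, so~\eqref{eq:mu} shows that $\mu(|\cdot|_{m+2},Z_{m+2}/B_{m+2})\geq\tau^{-3}$. Thus~\eqref{eq:inv} holds for $m+2$.

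\emph{Step 3: the construction stops early.} Let $m$ be the final index. Then $m\leq n/4$, so $\tau^{4m}\leq\Gamma^2$. The norm $|\cdot|_m$ has $\mu=1$ on some subquotient, and hence $|\cdot|_m\geq\Gamma^{-1}|\cdot|_0$ on~$Z_m$. Choose $x\in Z_m\setminus\{0\}$ which is $|\cdot|_m$-orthogonal to~$B_m$. Corollary~\ref{cor:product}, Lemma~\ref{lem:chain} and~\eqref{eq:inv} give
\[
 (E+2)\,d_X|x|_0\geq|\Pi_1\cdots\Pi_mx|_0\geq2^{m/2}\tau^{-4m}|x|_m\geq2^{m/2}\Gamma^{-3}|x|_0 .
\]
Both $d_X$ and $\Gamma$ are bounded by polynomials in $E$. Therefore $m\leq C_1\log(2+E)$ with an absolute constant~$C_1$.

If we stopped because $d_W\leq D$, then $W$ is the required subquotient. Otherwise $n<4(m+2)$, and any one-dimensional subspace will do. Two applications of Lemma~\ref{lem:eucl}(b) now give $d_X\leq C_2\log(2+E)$ with an absolute constant $C_2$, which is the last assertion.
\end{proof}

\begin{remark}
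The exponent $c\,d_X$ cannot be replaced by a function growing faster than $d_X^2\log d_X$. To see this, consider $\|x\|^2=\|x\|_{2n}^2+\|x\|_2^2/n$ on~$\R^n$. This norm is equivalent to the maximum norm up to an absolute constant, so $d_X\asymp\sqrt n$. The Hessian of $\frac12\|\cdot\|^2$ has its spectrum in $[1/n,2n]$. Hence $K(X)$ is bounded by a polynomial in $n$, and Theorem~\ref{thm:finite} gives $\log(2+E(X))=O(n\log n)$. We do not know whether $d_X$ can be replaced by $d_X^2$ in Theorem~\ref{thm:main}.
\end{remark}

\end{document}
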